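\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\R}{\mathbb R}
\newcommand{\sL}{\mathsf L}
\newcommand{\sR}{\mathsf R}
\newcommand{\sC}{\mathsf C}
\newcommand{\sS}{\mathsf S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}

\title{Stability of Markov jump linear systems with a constant delay\\ in the mode observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study continuous-time Markov jump linear systems whose feedback gain is selected by the mode observed a fixed time earlier. When $m$ is even or the closed-loop matrices are Metzler, we prove that $m$th mean stability is equivalent to the positivity on $[0,1]$ of an entire function, whose coefficients are computed from explicit finite matrices. We then show that no efficient test exists. Already for a scalar state and a fixed, large number of modes, with data written in binary, it is NEXP-hard to distinguish a mean square growth rate of at least $1$ from one of at most $-1$. Finally, for scalar systems with two modes that satisfy one linear balance condition, we obtain the growth rate in closed form for every delay.
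\end{abstract}

\section{Introduction}

The standard theory of Markov jump linear systems \citep{Costa} lets the controller select its gain from the current mode of the plant. In practice the mode must be detected and transmitted, so the controller acts on old information. The two simplest models of this defect are periodic sampling and a constant delay.

The first model is well understood. \citet{OP} characterized the $m$th mean stability of Markov regenerative switched linear systems with bounded cycles, when $m$ is even or the system is positive. They deduced that a loop with a periodically sampled mode is stable exactly when one finite matrix is Schur stable. A constant delay can be treated in discrete time by adding past modes to the Markov state \citep{XL,ZD}. In continuous time, a finite Markov model is recovered if the delay is assumed to be exponentially distributed \citep{Mei}. Neither device applies to a constant delay $\tau$ in continuous time, because the future gains then depend on all the jump times in the last $\tau$ units of time. To our knowledge, no exact stability condition has been given for this model.

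In this paper, we give such a condition and prove a lower bound on the cost of any test.
\begin{itemize}
\item If $m$ is even or the closed-loop matrices are Metzler, then stability is decided by the smallest positive zero of an explicit entire function (Theorem~\ref{thm:char}). The dimension, the number of modes and the delay are arbitrary.
\item For scalar systems with a certain fixed number of modes and data in binary, detecting instability is NEXP-hard, even if the growth rate is promised to lie outside $(-1,1)$ (Theorem~\ref{thm:hard}). It follows, with no unproved hypothesis, that these systems have neither a polynomial-time stability test nor short, efficiently checkable certificates of stability. Under periodic sampling the same question concerns one matrix of fixed size.
\item For scalar systems with two modes that satisfy a balance condition, the growth rate is given by one integral and one scalar equation (Theorem~\ref{thm:formula}). When a mismatch of the gain is harmful, this gives the exact delay margin (Corollary~\ref{cor:margin}).
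\end{itemize}

All three results come from cutting time into intervals of length $\tau$ and regarding the intervals as neighboring sites of a chain. This is the helical arrangement of \citet{KW}. It was used for delayed quantum feedback by \citet{Grimsmo}, whose generalized trace is a close relative of \eqref{eq:xi} below. The computation of growth rates from determinants of transfer operators follows \citet{Ruelle} and \citet{Pollicott}.

The hardness proof takes its general plan from work on translation-invariant Hamiltonians \citep{GI,AI,WC}, and the division of a chain into tapes by markers appears in \citet{Bausch}. Those constructions design the joint transitions of neighboring sites. Here the sites are independent copies of one irreducible Markov process, coupled only by a finite weight. Errors in the computation therefore cannot be excluded and have to be estimated. The closed formula is a continuous-time, helical counterpart of the solution of the Ising model by \citet{Onsager}. Our proof uses Pfaffians, as did \citet{HG}, and the trace method of \citet{Kac}. Its long-delay limit contains the ground state energy found by \citet{Pfeuty}.

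Section~\ref{sec:char} gives the stability characterization, Section~\ref{sec:hard} the hardness theorem, and Section~\ref{sec:app} the closed formula. We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\rho(\cdot)$ for the spectral radius, $e_i$ for the standard unit vectors, and $\otimes$ for the Kronecker product. A square matrix is Metzler if its off-diagonal entries are nonnegative. Inequalities between vectors or matrices are entrywise.

\section{Stability characterization}\label{sec:char}

Let $\tau>0$, and let $r=\{r_t\}_{t\ge-\tau}$ be a time-homogeneous Markov process on $\{1,\dotsc,N\}$ with infinitesimal generator $Q$. We write $q_i=-Q_{ii}$, and $E_i$ for the expectation given $r_{-\tau}=i$. Applying the feedback $u=K_{r_{t-\tau}}x$ to the plant $dx/dt=A_{r_t}x+B_{r_t}u$ gives the following system, with $A_{ij}=A_i+B_iK_j$.

\begin{defn}
Given matrices $A_{ij}\in\R^{n\times n}$, $1\le i,j\le N$, we call
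\[
\Sigma_\tau:\ \frac{dx}{dt}=A_{r_t,\,r_{t-\tau}}\,x,\qquad x(0)=x_0,
\]
a \emph{Markov jump linear system with mode delay $\tau$}. If $n=1$, we call it \emph{scalar} and write $a_{ij}$ for $A_{ij}$.
\end{defn}

Every scalar system is such a closed loop: take $A_i=0$, $B_i=e_i^\top$ and $K_j=[a_{1j},\dotsc,a_{Nj}]^\top$.

\begin{defn}
Let $m>0$. The system $\Sigma_\tau$ is \emph{exponentially $m$th mean stable} if, for some $C,\beta>0$, we have $E_i[\norm{x(t)}^m]\le Ce^{-\beta t}\norm{x_0}^m$ for all $i$, $x_0$ and $t\ge0$. Writing $x(t)=\Phi(t)x_0$, we define its \emph{growth rate} as
\[
\gamma=\limsup_{t\to\infty}\frac1t\log\sum_{i=1}^NE_i[\norm{\Phi(t)}^m].
\]
\end{defn}

Stability is equivalent to $\gamma<0$. Over an interval of length at most $\tau$, the transition matrix and its inverse are uniformly bounded. Hence $\gamma$ is finite and
\begin{equation}\label{eq:Zk}
\tau\gamma=\limsup_{k\to\infty}\frac1k\log Z_k,\qquad Z_k=\sum_{i=1}^NE_i[\norm{\Phi(k\tau)}^m].
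\end{equation}
For the same reason, prescribing the whole history of $r$ on $[-\tau,0]$ gives the same notion of stability.

For a positive integer $m$, we use the same lifts as \citet{OP}. The vector $x^{[m]}$ has length $n_m=\binom{n+m-1}{m}$ and lists the monomials $(m!/(\alpha_1!\dotsm\alpha_n!))^{1/2}x^\alpha$ of degree $m$. The matrices $A^{[m]}$ and $A_{[m]}$ are defined by $(Ax)^{[m]}=A^{[m]}x^{[m]}$ and $(e^{At})^{[m]}=\exp(A_{[m]}t)$. Since $A^{[m]}$ represents $A^{\otimes m}$ in an orthonormal basis of the symmetric tensors, $\norm{A^{[m]}}\le\norm A^m$.

Let $k\ge2$. For a matrix $X$ on $\R^N\otimes\R^{n_m}$, let $X^{(l)}$ denote its action on the $l$th factor of $(\R^N\otimes\R^{n_m})^{\otimes k}$, with $l$ read modulo $k$. Let $S_k$ be the permutation matrix that moves each factor $l-1$ to position $l$. Define
\begin{align}
\mathcal H_k&=\sum_{l=1}^k\Bigl((Q^\top\otimes I)^{(l)}+\sum_{i,j=1}^N(e_je_j^\top\otimes I)^{(l-1)}\bigl(e_ie_i^\top\otimes(A_{ij})_{[m]}\bigr)^{(l)}\Bigr),\notag\\
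\xi_k&=\tr\bigl(S_k\exp(\tau\mathcal H_k)\bigr).\label{eq:xi}
\end{align}
Finally, put
\begin{equation}\label{eq:D}
D(z)=\sum_{k\ge0}d_kz^k,\qquad d_0=1,\quad d_1=0,\quad d_k=-\frac1k\sum_{l=2}^k\xi_ld_{k-l}\quad(k\ge2).
\end{equation}
Our first main result says that $D$ serves as a characteristic function of $\Sigma_\tau$.

\begin{thm}\label{thm:char}
Let $m$ be a positive integer. Assume that $m$ is even or that every $A_{ij}$ is Metzler. Then $D$ is entire and, for $k\ge1$,
\begin{equation}\label{eq:coef}
\abs{d_k}\le(e\kappa^2/k)^{k/2},\qquad\kappa^2=Nn_m\exp\bigl(2m\tau\max_{i,j}\norm{A_{ij}}\bigr).
\end{equation}
The number $e^{-\tau\gamma}$ is a zero of $D$, and no zero has smaller modulus. In particular, $\Sigma_\tau$ is exponentially $m$th mean stable if and only if $D(z)>0$ for all $z\in[0,1]$.
\end{thm}

The bound \eqref{eq:coef} controls the error of truncating $D$. If $\gamma<0$, a long enough truncation proves positivity on $[0,1]$. If $\gamma>0$, a long enough truncation and Rouch\'e's theorem prove that $D$ vanishes in the open unit disc. For a fixed system, accuracy $\epsilon$ on that disc needs $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ terms, and so matrices of size $\epsilon^{-o(1)}$.

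\subsection{Proof}

The proof has two steps. Proposition~\ref{prop:trace} identifies the numbers $\xi_k$ as the traces of the powers of an integral operator. Proposition~\ref{prop:radius} relates the spectrum of this operator to $\gamma$.

Let $P_i$ be the law of a path $[0,\tau]\to\{1,\dotsc,N\}$ with generator $Q$ and initial value $i$, and let $\mu=P_1+\dotsb+P_N$. For two paths $u,v$, let $\Psi(v,u)$ be the transition matrix of $dx/ds=A_{v(s),u(s)}x$ over $[0,\tau]$. The pieces $u_l(s)=r_{(l-1)\tau+s}$ satisfy $\Phi(k\tau)=\Psi(u_k,u_{k-1})\dotsm\Psi(u_1,u_0)$. By the Markov property, the law of $(u_0,\dotsc,u_k)$, summed over the initial modes, is
\begin{equation}\label{eq:law}
\prod_{l=1}^k1_{\{u_l(0)=u_{l-1}(\tau)\}}\;d\mu(u_0)\dotsm d\mu(u_k).
\end{equation}
On $L^2(\mu;\R^{n_m})$, complexified when we speak of its spectrum, define the operator
\begin{equation}\label{eq:T}
(Tf)(v)=\int1_{\{v(0)=u(\tau)\}}\Psi(v,u)^{[m]}f(u)\,d\mu(u).
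\end{equation}

\begin{prop}\label{prop:trace}
The Hilbert--Schmidt norm of $T$ is at most $\kappa$, and $\tr T^k=\xi_k$ for every $k\ge2$.
\end{prop}

\begin{proof}
The set $\{v(0)=u(\tau)\}$ has $\mu\otimes\mu$-measure $N$. The squared Frobenius norm of $\Psi(v,u)^{[m]}$ is at most $\kappa^2/N$. This gives the first claim.

If a Markov process $\sigma$ has generator $Q'$, and $\Phi'$ is the transition matrix of $dy/ds=G_{\sigma_s}y$, then
\[
\sum_jE\bigl[e_{\sigma_s}e_j^\top\otimes\Phi'(s)\mid\sigma_0=j\bigr]=\exp\Bigl(s\,Q'^\top\otimes I+s\sum_ie_ie_i^\top\otimes G_i\Bigr).
\]
This is the usual first-moment equation; see \citet[Subsection~3.3]{OP}. Apply it to $k$ independent copies $u_1,\dotsc,u_k$ of the mode process, with $u_0=u_k$. As $G$ take the sum over $l$ of $(A_{u_l(s),u_{l-1}(s)})_{[m]}$ acting on the $l$th factor of $(\R^{n_m})^{\otimes k}$. After reordering the tensor factors, we obtain
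\[
\exp(\tau\mathcal H_k)=\int M_1\otimes\dotsb\otimes M_k\,d\mu^{\otimes k},\qquad M_l=e_{u_l(\tau)}e_{u_l(0)}^\top\otimes\Psi(u_l,u_{l-1})^{[m]}.
\]
Since $\tr(S_k(M_1\otimes\dotsb\otimes M_k))=\tr(M_k\dotsm M_1)$, it follows that
\[
\xi_k=\int\prod_{l=1}^k1_{\{u_l(0)=u_{l-1}(\tau)\}}\,\tr\bigl(\Psi(u_k,u_{k-1})^{[m]}\dotsm\Psi(u_1,u_0)^{[m]}\bigr)\,d\mu^{\otimes k}.
\]
The right side is the trace of the product of the Hilbert--Schmidt operators $T^{k-1}$ and $T$.
\end{proof}

\begin{prop}\label{prop:radius}
Under the assumption of Theorem~\ref{thm:char}, $\rho(T)=e^{\tau\gamma}$, and this number is an eigenvalue of $T$.
\end{prop}

\begin{proof}
The kernel of $T$ is bounded and $\mu$ is finite, so $T$ is bounded from $L^2$ to $L^\infty$ and from $L^1$ to $L^2$. By \eqref{eq:law}, $\norm{T^kf}_{L^1}\le Z_k\norm f_{L^\infty}$. Hence $\norm{T^{k+2}}\le CZ_k$ with $C$ independent of $k$, and $\rho(T)\le e^{\tau\gamma}$.

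Choose $g\in\R^{n_m}$ with $g^\top x^{[m]}=x_1^m+\dotsb+x_n^m$, and let $f_p$ be the constant function $e_p^{[m]}$. By \eqref{eq:law},
\[
\sum_{p=1}^n\int g^\top T^kf_p\,d\mu=\sum_iE_i\Bigl[\sum_{p,p'}\bigl(\Phi(k\tau)_{p'p}\bigr)^m\Bigr].
\]
Either $m$ is even or $\Phi(k\tau)\ge0$. So the right side is at least a positive constant times $Z_k$, and $\rho(T)\ge e^{\tau\gamma}>0$.

If $m$ is even, let $\mathcal C$ be the closed convex hull of the lifts $x^{[m]}$, which is the cone used by \citet{OP}. It has nonempty interior because the lifts span $\R^{n_m}$. It contains no line because $g^\top y$ is at least a positive multiple of $\norm y$ on it. If $m$ is odd, let $\mathcal C$ be the nonnegative orthant. In both cases $\Psi(v,u)^{[m]}\mathcal C\subset\mathcal C$, so $T$ preserves the closed, pointed, convex cone of $\mathcal C$-valued functions. This cone spans $L^2$. Indeed, if the closed unit ball about $y$ lies in $\mathcal C$, then $f(u)=(f(u)+\norm{f(u)}y)-\norm{f(u)}y$.

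By the Krein--Rutman theorem, a compact operator with positive spectral radius that preserves such a cone has its spectral radius as an eigenvalue \citep[Theorem~19.2]{Deimling}.
\end{proof}

We can now prove Theorem~\ref{thm:char}. For a Hilbert--Schmidt operator $T$ of Hilbert--Schmidt norm at most $\kappa$, the regularized determinant $\det_2(I-zT)$ has the following properties \citep[Chapter~9]{Simon}. It is entire, its zeros are the reciprocals of the nonzero eigenvalues, and its modulus is at most $\exp(\kappa^2\abs z^2/2)$. Near the origin it equals $\exp(-\sum_{k\ge2}z^k\tr T^k/k)$.

Differentiating the last expression and using Proposition~\ref{prop:trace} gives the recursion \eqref{eq:D}. Thus $D(z)=\det_2(I-zT)$. Cauchy's estimate on the circle $\abs z=\sqrt k/\kappa$ gives \eqref{eq:coef}, and Proposition~\ref{prop:radius} gives the statement on the zeros. So $\gamma<0$ if and only if $D$ has no zero in $[0,1]$. Since $D$ is real there and $D(0)=1$, the theorem follows.\qed

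\section{Computational complexity}\label{sec:hard}

Theorem~\ref{thm:char} uses matrices of growing size, whereas a periodically sampled mode needs only one matrix of size $Nn_m$. Our second main result shows that the difficulty belongs to the problem itself. Recall that NEXP is the class of languages accepted in nondeterministic exponential time.

\begin{thm}\label{thm:hard}
There is an integer $N$ such that, for each fixed rational $m>0$, the following problem is NEXP-hard under polynomial-time many-one reductions.
\begin{description}
\item[Input.] A scalar system with $N$ modes and delay $\tau=1$. The numbers $a_{ij}$ and $Q_{ij}$ are rational and written in binary, and $Q_{ij}>0$ for $i\ne j$. It is promised that $\gamma\ge1$ or $\gamma\le-1$.
\item[Question.] Is $\gamma\ge1$?
\end{description}
\end{thm}

\begin{cor}\label{cor:cert}
For these inputs, no polynomial-time algorithm decides exponential $m$th mean stability. Moreover, there is no polynomial-time verifier that accepts some certificate of polynomial length for each system with $\gamma\le-1$, and accepts no certificate for a system with $\gamma\ge1$.
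\end{cor}

\begin{proof}
Either would give $\mathrm{NEXP}\subset\mathrm{coNP}$. Then $\mathrm{NP}\subset\mathrm{coNP}$, so $\mathrm{NP}=\mathrm{coNP}=\mathrm{NEXP}$. This contradicts the nondeterministic time hierarchy theorem \citep[Chapter~3]{AB}.
\end{proof}

For example, consider any sufficient condition given by linear matrix inequalities that can be written down in polynomial time. Rational solutions of polynomial bit length cannot certify all the systems with $\gamma\le-1$.

\begin{rem}
For a scalar system, an irreducible $Q$ with stationary distribution $\pi$, and $x_0\neq0$, the ergodic theorem gives $t^{-1}\log\abs{x(t)}\to\sum_{i,j}\pi_j(e^{\tau Q})_{ji}a_{ij}$ almost surely. Thus the almost sure exponent is explicit here, and the mean square exponent is the intractable one.
\end{rem}

\subsection{Proof}

We first bound $\gamma$ by test functions on words of modes. We then choose the modes so that these words evolve like the tapes of a fixed Turing machine. Finally we construct a test function for each of the two answers.

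Consider a scalar system, and define $V$ by
\begin{equation}\label{eq:V}
ma_{ij}=V(j,i)+q_i.
\end{equation}
For a word $y=y_1\dotsm y_\ell$ of modes, let $y^{l\to i}$ be the word obtained by replacing the letter at site $l$ by $i$. We call this replacement a \emph{move}, of \emph{rate} $Q_{y_li}$. Define the Metzler matrix $\mathcal G_\ell$ by
\[
(\mathcal G_\ell F)(y)=\sum_{l=1}^\ell\sum_{i\ne y_l}Q_{y_li}F(y^{l\to i})+\sum_{l=2}^\ell V(y_{l-1},y_l)F(y).
\]

\begin{lem}\label{lem:test}
Let $\tau\ge1$ and $0<\epsilon\le1$. Assume that $Q_{ij}\ge\epsilon$ for $i\ne j$ and that $\abs V\le V_0$. Let $\lambda$, $C$ and $C'$ be constants independent of $\ell$.
\begin{enumerate}[label=(\alph*)]
\item If for every $\ell$ there is $F>0$ with $\mathcal G_\ell F\le(\lambda\ell+C')F$ and $\max F/\min F\le C^\ell$, then $\tau\gamma\le\tau\lambda+\log(NC)$.
\item If for infinitely many $\ell$ there is a nonzero $F\ge0$ with $\mathcal G_\ell F\ge\lambda(\ell-1)F$, then $\tau\gamma\ge(\tau-1)\lambda-V_0-\log(1/\epsilon)$.
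\end{enumerate}
\end{lem}

\begin{proof}
The matrix $\mathcal G_\ell$ is the generator of $\ell$ independent copies of the mode process, plus the potential $q_{y_1}+\sum_{l\ge2}ma_{y_ly_{l-1}}$. Let $Z'_\ell$ be the sum of the entries $e^{\tau\mathcal G_\ell}(y,y')$ over the pairs with $y'_{l-1}=y_l$ for $2\le l\le\ell$. The Feynman--Kac formula and \eqref{eq:law} give
\[
Z_{\ell-1}\le Z'_\ell\le e^{\tau\max_iq_i}Z_{\ell-1}.
\]
Hence $\tau\gamma=\limsup\ell^{-1}\log Z'_\ell$.

In case (a), $e^{\tau\mathcal G_\ell}F\le e^{\tau(\lambda\ell+C')}F$. Each of the $N^\ell$ row sums of $e^{\tau\mathcal G_\ell}$ is therefore at most $C^\ell e^{\tau(\lambda\ell+C')}$, which proves (a).

In case (b), let $y$ maximize $F$. Row $y$ of $e^{(\tau-1)\mathcal G_\ell}$ then has sum at least $e^{(\tau-1)\lambda(\ell-1)}$. The exponential is monotone on Metzler matrices. Lowering every rate to $\epsilon$ and every diagonal entry to $-V_0\ell$ thus shows that all entries of $e^{\mathcal G_\ell}$ are at least $(\epsilon e^{-V_0})^\ell$. So every entry in row $y$ of $e^{\tau\mathcal G_\ell}$ is at least $e^{(\tau-1)\lambda(\ell-1)}(\epsilon e^{-V_0})^\ell$. One of these entries occurs in $Z'_\ell$, which proves (b).
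\end{proof}

\paragraph{The machine.}
Fix a set $\mathcal L$ of positive integers that is NEXP-complete in binary notation, and for which $w\in\mathcal L$ has a certificate that can be verified in time polynomial in the \emph{value} $w$. Such a set exists: pad an NEXP-complete language so that it is accepted in nondeterministic time $2^{O(\text{length})}$, and prefix each string with the digit $1$.

We use deterministic machines on a finite tape. Each state is of \emph{right} or \emph{left} type. An instruction $\delta(p,a)=(p',a')$ writes $a'$, moves the head one cell in the direction given by the type of $p'$, and enters $p'$. Any machine can be put in this form by duplicating states. The machine stops if $\delta$ is undefined or the head would leave the tape. A \emph{run} is a sequence of consecutive configurations. It may begin with any state, head position and tape content.

\begin{lem}\label{lem:machine}
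There are a machine with three distinct states $p_0,p_1,p_2$, and a polynomial $Y$ with positive integer coefficients, such that:
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item A run on a tape of length $L$ that does not visit $p_0$ visits $p_1$ at most $L$ times.
\item Between two consecutive visits to $p_0$, any run visits $p_1$ exactly $v$ times and $p_2$ exactly $v^2$ times, for some $v\in\mathcal L$.
\item For each $w\in\mathcal L$ there is a periodic run with tape length and period at most $Y(w)$. In one period it visits $p_0$, $p_1$ and $p_2$ exactly $1$, $w$ and $w^2$ times, respectively.
\end{enumerate}
\end{lem}

\begin{proof}
A cell holds either one of two read-only end markers, or three tracks: a read-only input, a read-only certificate, and a work track. From $p_0$ the machine moves left to a left marker. It then sweeps right to the next marker, erasing the work track. It checks that this is a right marker and that the input between the markers is $1^v$, $v\ge1$, followed by blanks. It next runs the verifier for $v$ on the certificate, staying between the markers. It stops if a check fails or it lacks space.

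Otherwise it clears the work track and executes a double loop over the $v$ input cells, passing through $p_2$ once in each of the $v^2$ iterations. Finally it crosses the input from left to right, entering $p_1$ on reading each $1$, and then enters $p_0$. The three states are used nowhere else. This gives (M2).

The state $p_1$ has right type and is followed only by $p_1$ or $p_0$, which gives (M1). On a tape of polynomial length that holds $1^w$ and a valid certificate, a round takes polynomial time. The configuration at its end depends only on the read-only tracks, which gives (M3).
\end{proof}

\paragraph{The system.}
The modes are a \emph{wall} $\#$ and the symbols $\sL_a$, $\sR_a$, $\sC_{p,a}$ and $\sS_{p,a}$, where $a$ is a tape symbol and $p$ is a state. They stand for a cell to the left of the head, a cell to its right, a cell carrying the head, and a cell sending the head to a neighbor. This fixes $N$. With unrestricted subscripts omitted, the \emph{allowed} ordered pairs of adjacent letters are
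\begin{gather*}
\#\sL,\ \#\sC,\ \#\sS,\ \sL\sL,\ \sL\sC,\ \sL\sS,\ \sC\sR,\ \sS\sR,\ \sR\sR,\ \sC\#,\ \sS\#,\ \sR\#,\\
\sS_p\sC_p\ \text{ for $p$ of right type},\qquad\sC_p\sS_p\ \text{ for $p$ of left type}.
\end{gather*}
All other pairs are \emph{forbidden}.

Given a positive integer $w$, write $Y=Y(w)$ and set
\begin{equation}\label{eq:param}
U=144w^3Y^2,\quad\eta=\frac1{2wU},\quad\epsilon=\frac1{1024NU^2},\quad M=1+\frac{2048N}{\epsilon^2},\quad\tau=2MU^2.
\end{equation}
Let $\theta_p=1$ for all states, except that
\[
\theta_{p_0}=1+\eta(1-w^2),\qquad\theta_{p_1}=1+2\eta w=1+1/U,\qquad\theta_{p_2}=1-\eta.
\]
These numbers lie in $[1/2,3/2]$, and only $\theta_{p_1}$ exceeds $1$. They are chosen so that the product $\Theta(v)=\theta_{p_0}\theta_{p_1}^v\theta_{p_2}^{v^2}$ detects the value $w$. Indeed, $s-s^2\le\log(1+s)\le s$ for $\abs s\le1/2$, and so
\begin{equation}\label{eq:Theta}
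\log\Theta(v)\le\eta\bigl(1-(v-w)^2\bigr)\le0\quad(v\ne w),\qquad\log\Theta(w)\ge\eta-6\eta^2w^4\ge\eta/2.
\end{equation}

The generator $Q$ has the following \emph{designated} transitions:
\begin{enumerate}[label=(\roman*)]
\item $\sC_{p,a}\to\sS_{p',a'}$ at rate $1$, if $\delta(p,a)=(p',a')$;
\item $\sR_a\to\sC_{p,a}$ for $p$ of right type, and $\sL_a\to\sC_{p,a}$ for $p$ of left type, at rate $\theta_p$;
\item $\sS_{p,a}\to\sL_a$ for $p$ of right type, and $\sS_{p,a}\to\sR_a$ for $p$ of left type, at rate $1$.
\end{enumerate}
Every other off-diagonal entry of $Q$ is $\epsilon$. The coefficients $a_{ij}$ are given by \eqref{eq:V} with
\[
V(j,i)=-1_{\{i=\#\}}-M\,1_{\{(j,i)\text{ is forbidden}\}}.
\]

In a word $y$, let $b(y)$ be the number of forbidden adjacent pairs and $W(y)$ the number of walls. A site is \emph{exposed} if it is the first or last site, or belongs to a forbidden pair. A move is \emph{legal} if it is a designated transition at an unexposed site and creates no forbidden pair. A \emph{segment} is a maximal interval of sites that contains no wall and no forbidden pair. We record with a segment its letters and which of its ends are exposed. Its legal moves depend only on these data, because an unexposed end is adjacent to a wall. A legal move changes no wall, no exposed site and no other segment.

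\begin{lem}\label{lem:sim}
Each segment has at most one legal move. Its successive legal moves cycle through the kinds (i), (ii), (iii), and the states $p$ in the moves of kind (ii) are the consecutive states of a run on a tape of the same length. A segment with unexposed ends follows the machine for as long as the machine does not stop.
\end{lem}

\begin{proof}
By the list of allowed pairs, a segment consists only of letters $\sL$, or only of letters $\sR$, or has the form $\sL^*X\sR^*$. Here $X$ is $\sC_p$, or $\sS_p$, or $\sS_p\sC_p$ with $p$ of right type, or $\sC_p\sS_p$ with $p$ of left type.

A move (i) can be legal only if $X=\sC_p$, since $\sS\sS$ is forbidden, and it is then determined by $\delta$. For a move $\sR\to\sC_p$, the left neighbor is $\sC$, $\sS$ or $\sR$, and the new pair is allowed only if that neighbor is $\sS_p$. Since $p$ has right type, this forces $X=\sS_p$. For a move $\sS_p\to\sL$, the right neighbor is $\sR$, $\#$ or $\sC_p$, and only the last gives an allowed pair. This forces $X=\sS_p\sC_p$. The moves for left type are symmetric. Hence there is at most one legal move.

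An instruction $\delta(p,a)=(p',a')$ with $p'$ of right type is carried out as
\[
\sC_{p,a}\sR_c\ \to\ \sS_{p',a'}\sR_c\ \to\ \sS_{p',a'}\sC_{p',c}\ \to\ \sL_{a'}\sC_{p',c},
\]
and symmetrically for left type. These moves create no forbidden pair, so they are legal whenever the two sites are unexposed.
\end{proof}

\begin{prop}\label{prop:yes}
If $w\in\mathcal L$, then $\tau\gamma\ge9M$.
\end{prop}

\begin{proof}
By (M3) and Lemma~\ref{lem:sim}, there is a cycle of $P\le3Y$ legal moves on a segment of length $L\le Y$ between two walls. The product of its rates is $\Theta(w)$. The weighted adjacency matrix of this cycle has a positive eigenvector $h$ with eigenvalue $\Theta(w)^{1/P}$. By \eqref{eq:Theta}, this eigenvalue is at least $1+\eta/(6Y)$.

For $\ell=\nu(L+1)+1$, let $F(\#\sigma_1\#\dotsm\#\sigma_\nu\#)=h(\sigma_1)\dotsm h(\sigma_\nu)$ when all $\sigma_i$ lie on the cycle, and let $F=0$ on all other words. On the support of $F$ the terms $V$ add up to $-\nu$. Off the support, $\mathcal G_\ell F\ge0$. Therefore
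\[
\mathcal G_\ell F\ge\frac{\nu\eta}{6Y}F\ge\frac{\eta(\ell-1)}{12Y^2}F\ge\frac{6(\ell-1)}{U^2}F.
\]
Lemma~\ref{lem:test}(b) now gives
\[
\tau\gamma\ge\frac{6(\tau-1)}{U^2}-(M+1)-\log\frac1\epsilon\ge12M-3M.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:no}
If $w\notin\mathcal L$, then $\tau\gamma\le5M$.
\end{prop}

\begin{proof}
Call a segment \emph{short} if its length is at most $U$, and \emph{long} otherwise. For a long segment $\sigma$ put $f(\sigma)=1$. For a short one, let $f(\sigma)$ be the supremum of the product of the rates of its first $k$ legal moves, over all possible $k\ge0$.

Cut such a sequence of moves just before each visit to $p_0$. By (M2) and \eqref{eq:Theta}, each piece between two cuts has product at most $1$. By (M1), the first and the last piece each have product at most $(1+1/U)^U\le e$. Hence $1\le f\le e^2<8$. Define
\[
F(y)=\epsilon^{b(y)}\prod_{\sigma\text{ a segment of }y}f(\sigma).
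\]
Then $\max F/\min F\le(8/\epsilon)^\ell$. After a move $y\to y'$ at site $l$, every segment of $y'$ that avoids the sites $l-1$, $l$, $l+1$ is a segment of $y$ with the same data. At most three segments remain, so
\begin{equation}\label{eq:ratio}
F(y')/F(y)\le512\,\epsilon^{b(y')-b(y)}.
\end{equation}

Write $b=b(y)$ and $W=W(y)$. We estimate $(\mathcal G_\ell F)(y)/F(y)$ in four parts.
\begin{enumerate}
\item A legal move $\sigma\to\sigma'$ of rate $\theta$ in a short segment contributes at most $1$, since $\theta f(\sigma')\le f(\sigma)$. In a long segment it contributes at most $1+1/U$. There are at most $W+b+1$ segments, of which at most $\ell/U$ are long. By Lemma~\ref{lem:sim}, the legal moves contribute at most $W+b+1+\ell/U^2$.
\item Any other move at an unexposed site either has rate $\epsilon$ and does not decrease $b$, or has rate at most $2$ and increases $b$. By \eqref{eq:ratio}, these moves contribute at most $1024\epsilon N\ell=\ell/U^2$.
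\item There are at most $2b+2$ exposed sites, and a move decreases $b$ by at most $2$. By \eqref{eq:ratio}, the moves at these sites contribute at most $(2b+2)N\cdot1024\epsilon^{-2}=(b+1)(M-1)$.
\item The terms $V$ add up to at most $-(W-1)-Mb$.
\end{enumerate}
In the sum, the terms in $W$ and $b$ cancel, and we obtain $\mathcal G_\ell F\le(2\ell/U^2+M+1)F$. By Lemma~\ref{lem:test}(a),
\[
\tau\gamma\le\frac{2\tau}{U^2}+\log\frac{8N}\epsilon\le4M+M.\qedhere
\]
\end{proof}

We can now prove Theorem~\ref{thm:hard}. Multiply $Q$ and all $a_{ij}$ by $\tau$, and take the delay to be $1$. This change of time scale replaces $\gamma$ by $\tau\gamma$. Then subtract $7M/m$ from every $a_{ij}$, which lowers the growth rate by $7M$. By Propositions~\ref{prop:yes} and \ref{prop:no}, the resulting growth rate is at least $2M$ if $w\in\mathcal L$, and at most $-2M$ otherwise. By \eqref{eq:param}, all the data are fixed rational functions of $w$. They can therefore be computed in time polynomial in $\log w$.\qed

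\section{Applications}\label{sec:app}

Theorem~\ref{thm:hard} excludes an efficiently computable formula for $\gamma$ when the number of modes is large. In this section we use the operator \eqref{eq:T} and a Pfaffian identity to obtain a formula for two modes (Subsection~\ref{sec:two}). We then derive the delay margin from it (Subsection~\ref{sec:margin}).

\subsection{Scalar systems with two modes}\label{sec:two}

Let $n=1$, $N=2$ and $q_1,q_2>0$, and let $m>0$ be real. We assume the \emph{balance condition}
\begin{equation}\label{eq:balance}
ma_{11}-q_1=ma_{22}-q_2,
\end{equation}
and denote the common value by $c$. The condition holds, for example, if the two modes have equal transition rates and the two gains assign the same nominal pole. It places no restriction on $a_{12}$ and $a_{21}$. Define
\[
q=\sqrt{q_1q_2},\qquad J=\frac m4(a_{11}+a_{22}-a_{12}-a_{21}),
\]
and
\[
\Lambda=\frac1{4\pi}\int_{-\infty}^\infty\log\Bigl(1+\frac{4\abs{q+Je^{\mathrm i\omega\tau}}^2}{\omega^2}\Bigr)d\omega.
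\]
If $J\ge-q$, put $s_0=0$. If $J<-q$, let $s_0$ be the positive root of
\begin{equation}\label{eq:s0}
s^2-8qJ\cosh(s\tau)=4(q^2+J^2).
\end{equation}
This root exists, is unique and is simple, because the left side is smaller than the right side at $s=0$ and increases to infinity with positive derivative.

\begin{thm}\label{thm:formula}
For a scalar system with two modes and $q_1,q_2>0$ that satisfies \eqref{eq:balance}, and for every $\tau>0$,
\[
\gamma=c-J+\Lambda-s_0.
\]
In particular, the system is exponentially $m$th mean stable if and only if $\Lambda-s_0<J-c$.
\end{thm}

For the proof we need a lemma. For distinct real numbers $t_1,\dotsc,t_k$, let $\Delta(t_1,\dotsc,t_k)$ be the length of the set of points covered by an odd number of the intervals $[t_i,t_i+\tau)$. Let $\chi(x)=e^{-2J\abs x}$ and, with $\sgn0=0$,
\[
\mathcal K(x)=\begin{bmatrix}-\sgn(x)\chi(x)&\chi(x-\tau)\\-\chi(x+\tau)&\sgn(x)\chi(x)\end{bmatrix}.
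\]
Since $\mathcal K(-x)^\top=-\mathcal K(x)$, the block matrix $[\mathcal K(t_i-t_j)]$ is skew-symmetric.

\begin{lem}\label{lem:pf}
$\Pf[\mathcal K(t_i-t_j)]_{1\le i,j\le k}=\exp(-2J\Delta(t_1,\dotsc,t_k))$.
\end{lem}

\begin{proof}
Both sides are symmetric in the $t_i$, so let $t_1<\dotsb<t_k$. Label the rows and columns by $t_1,t_1+\tau,\dotsc,t_k,t_k+\tau$. Suppose first that these labels are distinct, and sort them as $z_1<\dotsb<z_{2k}$. In the sorted matrix, the $(i,j)$ entry for $i<j$ is $\pm e^{-2J(z_j-z_i)}$. The sign is $+$ if $z_i$ is a left endpoint of its interval, and $-$ if it is a right endpoint.

These entries have the form $\alpha_i\beta_j$ with $\alpha_i\neq0$. The Pfaffian of such a matrix is $\alpha_1\beta_2\alpha_3\beta_4\dotsm\alpha_{2k-1}\beta_{2k}$. To see this, subtract $\alpha_1/\alpha_2$ times the second row and column from the first, and use induction. Since $\Delta=\sum_l(z_{2l}-z_{2l-1})$, the identity holds up to sign.

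Now fix the $t_i$ and vary $\tau>0$. Both sides are continuous in $\tau$, and the labels are distinct for all but finitely many $\tau$. The ratio of the two sides is therefore a constant $\pm1$. For small $\tau$ the labels are already sorted and each $z_{2l-1}$ is a left endpoint, so the constant is $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
We repeatedly use the identity
\begin{equation}\label{eq:logint}
\frac1{4\pi}\int_{-\infty}^\infty\log(1+a^2/\omega^2)\,d\omega=\frac{\abs a}2,\qquad a\in\R.
\end{equation}

\emph{Step 1: reduction to equal rates.} For suitable $\zeta_1,\zeta_2$ we have
\[
ma_{ij}=\tfrac m2(a_{ii}+a_{jj})-2J\,1_{\{i\ne j\}}+\zeta_i-\zeta_j.
\]
Let $\Delta_t$ be the length of $\{s\in[0,t]:r_s\ne r_{s-\tau}\}$. Then $m\log\Phi(t)$ differs from $\int_0^tma_{r_sr_s}ds-2J\Delta_t$ by a uniformly bounded amount.

Compare $r$ with the process that has both rates equal to $q$. The likelihood ratio on $[-\tau,t]$ is
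\[
(q_1/q)^{n_{12}}(q_2/q)^{n_{21}}\exp\Bigl(\int_{-\tau}^t(q-q_{r_s})\,ds\Bigr),
\]
where $n_{ij}$ counts the jumps from $i$ to $j$. Since $\abs{n_{12}-n_{21}}\le1$ and $q_1q_2=q^2$, the factor before the exponential is bounded above and away from zero. By \eqref{eq:balance}, we get $\gamma=c+q+\varphi(J)$, where $\varphi(J)$ is the growth rate of $E[e^{-2J\Delta_t}]$ for the process with equal rates. It remains to prove, for fixed $q$ and $\tau$, that
\begin{equation}\label{eq:goal}
\varphi(J)+q=\Lambda-s_0-J\qquad(J\in\R).
\end{equation}

\emph{Step 2: the case $J\ge8q$.} The jump times in $[0,L]$ now form a Poisson process of rate $q$, and their $\Delta$ differs from $\Delta_L$ by at most $2\tau$. Hence $\varphi(J)+q=\limsup L^{-1}\log\Xi_L$, where
\[
\Xi_L=\sum_{k\ge0}\frac{q^k}{k!}\int_{[0,L]^k}e^{-2J\Delta(t_1,\dotsc,t_k)}\,dt.
\]
Let $\Omega=\bigl[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr]$ and
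\[
G(x)=\Omega^{-1}\mathcal K(x)=\begin{bmatrix}\chi(x+\tau)&-\sgn(x)\chi(x)\\-\sgn(x)\chi(x)&\chi(x-\tau)\end{bmatrix}.
\]
Take a uniform grid of mesh $h$ in $(0,L]$. Let $\mathbf K=[\mathcal K(t-t')]$ and $\mathbf G=[G(t-t')]$, with $t,t'$ in the grid. Expanding the Pfaffian and using Lemma~\ref{lem:pf}, we find
\[
\Pf(I\otimes\Omega+qh\mathbf K)=\sum_X(qh)^{\abs X}e^{-2J\Delta(X)},
\]
where $X$ runs over the subsets of the grid. This number is positive, and its square is $\det(I+qh\mathbf G)$. It tends to $\Xi_L$ as $h\to0$, since the terms with $\abs X=k$ form a Riemann sum bounded by $(qL)^k/k!$.

We have $\norm{G(x)}\le\chi(x+\tau)+\chi(x-\tau)+\chi(x)$. This bound is at most $3$ and has integral $3/J$. Thus, for small $h$, the sums of the block norms of $qh\mathbf G$ along any row or column are at most $1/2$. It follows that $\norm{qh\mathbf G}\le1/2$ and $\abs{\tr(qh\mathbf G)^k}\le6qL\,2^{1-k}$. We may therefore expand $\log\det(I+qh\mathbf G)$ and let $h\to0$ term by term:
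\[
\log\Xi_L=\frac12\sum_{k\ge1}\frac{(-1)^{k-1}q^k}{k}\int_{[0,L]^k}\tr\bigl(G(t_1-t_2)\dotsm G(t_k-t_1)\bigr)\,dt.
\]
The Fourier transform of $G$ is
\[
\hat G(\omega)=\int G(x)e^{-\mathrm i\omega x}dx=\frac1{\omega^2+4J^2}\begin{bmatrix}4Je^{\mathrm i\omega\tau}&2\mathrm i\omega\\2\mathrm i\omega&4Je^{-\mathrm i\omega\tau}\end{bmatrix}.
\]
By dominated convergence, the $k$th integral divided by $L$ tends to the trace at $0$ of the $k$-fold convolution of $G$. This equals $(2\pi)^{-1}\int\tr\hat G(\omega)^kd\omega$. For $k\ge2$ the reason is that $G\in L^1\cap L^2$. For $k=1$ it is that $\tr G$ is continuous and $\tr\hat G$ is integrable.

The geometric bound above lets us pass to the limit in the series. The sum and the integral in $\omega$ can then be exchanged, because $q\norm{\hat G}\le3/8$ and $\hat G\in L^2$. We obtain
\[
\varphi(J)+q=\frac1{4\pi}\int\log\det(I+q\hat G(\omega))\,d\omega=\frac1{4\pi}\int\log\frac{\omega^2+4\abs{q+Je^{\mathrm i\omega\tau}}^2}{\omega^2+4J^2}\,d\omega.
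\]
By \eqref{eq:logint} this is $\Lambda-J$, which proves \eqref{eq:goal} for $J\ge8q$.

\emph{Step 3: the function $\varphi$ is real analytic.} Apply Proposition~\ref{prop:radius} with $m=1$ and scalar coefficients $-2J\,1_{\{i\ne j\}}$. It gives $e^{2\tau\varphi(J)}=\rho(T_J^2)$, where the operator $T_J$ is an entire function of $J$. For real $J$, the kernel of $T_J^2$ is bounded and strictly positive, since $e^{\tau Q}$ has positive entries. By Jentzsch's theorem, the spectral radius of such an operator is an algebraically simple eigenvalue, and the rest of the spectrum has smaller modulus \citep[Theorem~V.6.6]{Schaefer}. An isolated simple eigenvalue of an analytic family is analytic \citep[Chapter~VII]{Kato}. Hence $\varphi$ is real analytic on $\R$.

\emph{Step 4: the function $\Lambda-s_0$ is real analytic in $J$.} Let
\[
R_J(\omega)=\omega^2+4(q^2+J^2)+8qJ\cos\omega\tau=4(q+J)^2+\omega^2\psi_J(\omega),
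\]
where $\psi_J(\omega)=1-8qJ(1-\cos\omega\tau)/\omega^2$. By \eqref{eq:logint},
\[
\Lambda=\frac12+\frac1{4\pi}\int\log\frac{R_J(\omega)}{\omega^2+1}\,d\omega.
\]
For real $J\ne-q$, the quotient is bounded below by a positive constant. It equals $1+O(\omega^{-2})$ locally uniformly in complex $J$. So $\Lambda$ is analytic at every $J\ne-q$. The same is true of $s_0$, since the root of \eqref{eq:s0} is simple.

Near $J=-q$, the implicit function theorem gives an analytic solution $\sigma(J)$ of
\[
\sigma\sqrt{\psi_J(\mathrm i\sigma)}=2(q+J),\qquad\sigma(-q)=0,
\]
because $\psi_{-q}(0)=1+4q^2\tau^2>0$. For real $J$, it has the sign of $q+J$. It satisfies $R_J(\pm\mathrm i\sigma)=0$, and hence $s_0=(\abs\sigma-\sigma)/2$.

As $R_J$ is an entire function of $\omega^2$, the quotient $\tilde R_J(\omega)=R_J(\omega)/(\omega^2+\sigma^2)$ is jointly analytic in $J$ and $\omega$. On the real axis, $\tilde R_{-q}=\psi_{-q}\ge1$, and $\tilde R_J=1+O(\omega^{-2})$ uniformly for complex $J$ near $-q$. By \eqref{eq:logint},
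\[
\Lambda-s_0=\frac{\abs\sigma}2+\frac1{4\pi}\int\log\tilde R_J\,d\omega-\frac{\abs\sigma-\sigma}2=\frac\sigma2+\frac1{4\pi}\int\log\tilde R_J\,d\omega,
\]
which is analytic at $-q$.

Both sides of \eqref{eq:goal} are thus real analytic on $\R$, and they agree for $J\ge8q$. So they agree everywhere.
\end{proof}

\subsection{Delay margin}\label{sec:margin}

The inequality $J<0$ says that the mismatched gains are worse, on average, than the matched ones. In this case stability is governed by a single threshold.

\begin{cor}\label{cor:margin}
In the setting of Theorem~\ref{thm:formula}, assume that $J<0$. Then $\gamma$ is continuous and strictly increasing in $\tau$. Its limits as $\tau\to0$ and $\tau\to\infty$ are
\[
\gamma_0=c+q,\qquad\gamma_\infty=c-J+\frac1{2\pi}\int_0^{2\pi}\abs{q+Je^{\mathrm i\vartheta}}\,d\vartheta.
\]
Hence the system is exponentially $m$th mean stable for no $\tau>0$ if $\gamma_0\ge0$, and for every $\tau>0$ if $\gamma_\infty\le0$. Otherwise it is stable exactly for $\tau<\tau^*$, where $\tau^*$ is the unique solution of $\Lambda-s_0=J-c$.
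\end{cor}

\begin{proof}
Let $\alpha=4(q^2+J^2)$ and $\beta=-8qJ\in(0,\alpha]$. Expanding the logarithm gives
\[
\Lambda=\frac{\sqrt\alpha}2-\frac1{4\pi}\sum_{k\ge1}\frac{\beta^k}k\int\frac{\cos^k\omega\tau}{(\omega^2+\alpha)^k}\,d\omega.
\]
The expansion is dominated, uniformly in $\tau\ge0$, by the integrable function $-\log(1-\beta/(\omega^2+\alpha))$.

The function $\cos^k\omega\tau$ is a convex combination of the functions $\cos j\omega\tau$, $0\le j\le k$. Also, $(\omega^2+\alpha)^{-k}$ is a positive mixture of the Gaussians $e^{-s\omega^2}$. Its cosine transform is therefore continuous and decreases strictly to zero on $[0,\infty)$. So $\Lambda$ is continuous and strictly increasing in $\tau\ge0$.

As $\tau\to\infty$, only the terms with $j=0$ survive. This amounts to replacing $\omega\tau$ by $\vartheta$ and averaging over $\vartheta$, so \eqref{eq:logint} gives the integral in $\gamma_\infty$. By \eqref{eq:s0}, $s_0$ is continuous and nonincreasing in $\tau$ and tends to $0$. At $\tau=0$ we have $\Lambda=\abs{q+J}$ and $s_0=\abs{q+J}-(q+J)$, which gives $\gamma_0$.
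\end{proof}

As an example, take the plant $dx/dt=-x/8+B_{r_t}u$ with $B_1=1$, $B_2=-1$ and $q_1=q_2=1$. Apply the feedback $u=-B_{r_{t-\tau}}x/2$. For $m=2$ we have $c=-9/4$ and $J=-1$, so
\[
\gamma=-\frac54+\frac1{4\pi}\int_{-\infty}^\infty\log\Bigl(1+\frac{16\sin^2(\omega\tau/2)}{\omega^2}\Bigr)d\omega.
\]
This increases from $-5/4$ to $4/\pi-5/4>0$, and the delay margin is finite.

One might expect a very old observation to act like an independent copy $r'$ of the mode process. With the feedback $u=-B_{r'_t}x/2$, however, the product $B_{r_t}B_{r'_t}$ changes sign at rate $2$. The mean square growth rate is then the largest eigenvalue of $\bigl[\begin{smallmatrix}-13/4&2\\2&-5/4\end{smallmatrix}\bigr]$, which is $\sqrt5-9/4<0$. Thus this loop is mean square stable with an independent guess of the mode, and unstable with every sufficiently old true observation.

\section{Conclusion}

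In this paper, we have analyzed Markov jump linear systems whose mode reaches the controller after a constant delay. When $m$ is even or the closed-loop matrices are Metzler, $m$th mean stability is characterized by an explicit entire function. In contrast with periodic sampling, the problem is provably intractable, already for a scalar state and a fixed, large number of modes. For balanced scalar systems with two modes, the growth rate has a closed form at every delay. We have not determined the least number of modes for which the hardness holds, nor found a formula without the balance condition.

\end{document}
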